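# A Short Convergence Proof for SVRG++ with Non-uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kern and György (2016) stated a convergence bound for SVRG++ with non-uniform sampling, for an average of smooth convex functions plus a convex regularizer whose sum has a minimizer. We give a short, self-contained proof of this bound. The iterates do not change when linear terms are moved from the components to the regularizer, so one may assume that all these functions are minimized at the same point. The proximal step then takes one line to analyze, and the correlation between the gradient noise and the next iterate, which the standard proof has to control, never appears. The argument has explicit constants and covers every step size up to $1/(3\bar L)$, including the original choice $1/(7\bar L)$, where $\bar L$ is the average smoothness constant.

## 1 Introduction

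Consider the problem of minimizing

$$F(x)=f(x)+\Psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

over $\mathbb R^d$, where the $f_i$ are smooth and convex, $\Psi$ is convex, and a minimizer $x^*$ exists.[^1] Lasso and $L_1$-penalized logistic regression are familiar instances, and neither need be strongly convex.

SVRG (Johnson and Zhang, 2013) reduces the variance of stochastic gradients with the help of a full gradient, computed at an occasionally updated snapshot. Xiao and Zhang (2014) added the regularizer and non-uniform sampling. Allen-Zhu and Yuan (2016) removed the need for strong convexity by doubling the time between snapshots, calling the result SVRG++. Kern and György (2016) equipped SVRG++ with non-uniform sampling, and justified their convergence theorem by appeal to a combination of the last two analyses.

The main complication in those analyses is the proximal step. Applying smoothness between consecutive iterates produces the inner product of the gradient noise with the *new* iterate. Both depend on the same sample, so this term does not average to zero and needs an estimate of its own. The recent exposition of proximal SVRG by Fareed and Lodhi (2026) follows the same route.

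In this paper we prove the theorem of Kern and György without that step. After a normalization that leaves the algorithm unchanged, it is enough to expand the squared norm of the point *before* the proximal map is applied, as one would for $\Psi\equiv0$.

The ingredients have precedents. Subtracting from each $f_i$ its tangent at $x^*$, and the resulting second-moment estimate, come from Johnson and Zhang (2013). For $\Psi\equiv0$, Gower et al. (2018) bound the gradients at the iterate and at the snapshot by different quantities, as we do. Telescoping across doubling epochs is due to Allen-Zhu and Yuan (2016). The function $\|\cdot\|^2/(2\eta)-f$, our potential, is known from the deterministic proximal gradient method (e.g., Byrne, 2014).

The closest treatment of the regularizer is that of Salim et al. (2022). They split the optimality gap into Bregman divergences of the separate terms and use the second moment of the estimator about $\nabla f(x^*)$, thereby also avoiding the correlated term. Their results concern primal–dual splitting with estimators such as loopless SVRG, and are derived from an identity for Davis–Yin splitting. Our contribution is to turn this viewpoint into an elementary normalization, and to combine it with the ideas above into a one-step inequality from which the SVRG++ bound follows by summation.

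[^1]: We allow any proper, lower semicontinuous, convex $\Psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. This includes all real-valued convex functions. Norms are Euclidean.

## 2 SVRG++ with non-uniform sampling and its analysis

Let each $f_i$ be convex and $L_i$-smooth, meaning that $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$. Put $\bar L=\frac1n\sum_i L_i$ and $p_i=L_i/(n\bar L)$. The method takes a starting point $x^\phi$ with $F(x^\phi)<\infty$, positive integers $m_0$ and $S$, and a step size $\eta$.

> **Algorithm 1** SVRG++NUS (Kern and György, 2016)
>
> Set $\tilde x^0=x_0^1=x^\phi$. For $s=1,\dots,S$:
>
> 1. Compute $\nabla f(\tilde x^{s-1})$ and set $m_s=2^sm_0$.
> 2. For $t=0,\dots,m_s-1$, draw $i\sim\boldsymbol p$ independently of the past and set
> $$\xi_t^s=\frac{\nabla f_i(x_t^s)-\nabla f_i(\tilde x^{s-1})}{np_i}+\nabla f(\tilde x^{s-1}),$$
> $$x_{t+1}^s=\operatorname*{argmin}_y\Big\{\frac1{2\eta}\|y-x_t^s\|^2+\langle\xi_t^s,y\rangle+\Psi(y)\Big\}.$$
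> 3. Set $\tilde x^s=\frac1{m_s}\sum_{t=1}^{m_s}x_t^s$ and $x_0^{s+1}=x_{m_s}^s$.
>
> Return $\tilde x^S$.

**Theorem 1.** *Let each $f_i$ be convex and $L_i$-smooth with $L_i>0$, let $\Psi$ be proper, lower semicontinuous and convex, and let $x^*$ minimize $F$. For $0<\eta\le1/(3\bar L)$, the output of Algorithm 1 satisfies*

$$\mathbb E[F(\tilde x^S)-F(x^*)]\le\frac{F(x^\phi)-F(x^*)}{2^S}+\frac{\|x^\phi-x^*\|^2}{2\eta\,2^Sm_0}, \tag{2}$$

*and at most $Sn+2^{S+2}m_0$ component gradients are evaluated.*

For $\eta=1/(7\bar L)$ the last term of (2) is $\frac72\bar L\|x^\phi-x^*\|^2/(2^Sm_0)$, which gives Theorem 1 of Kern and György (2016).

The proof uses three textbook facts:

- A convex $L$-smooth function $h$ satisfies $0\le h(z)-h(y)-\langle\nabla h(y),z-y\rangle\le\frac L2\|z-y\|^2$.
- A $\mu$-strongly convex function $Q$ with minimizer $y$ satisfies $Q(z)\ge Q(y)+\frac\mu2\|z-y\|^2$.
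- A minimizer of (1) satisfies $-\nabla f(x^*)\in\partial\Psi(x^*)$.

*Proof.* **Normalization.** Translate so that $x^*=0$, and make the simultaneous replacements

$$f_i(y)\leftarrow f_i(y)-f_i(0)-\langle\nabla f_i(0),y\rangle,\qquad \Psi(y)\leftarrow\Psi(y)-\Psi(0)+\langle\nabla f(0),y\rangle .$$

This turns $F$ into $F-F(0)$ and preserves convexity and the $L_i$. It subtracts the original $\nabla f(0)$ from $\xi_t^s$, so $\langle\xi_t^s,y\rangle+\Psi(y)$ changes only by a constant and the iterates stay the same. By the first and third facts, we now have

$$0\le f_i(y)\le\frac{L_i}2\|y\|^2,\qquad \Psi(y)\ge\Psi(0)=0 .$$

In particular $f\le F$, and the function

$$V(y)=\frac{\|y\|^2}{2\eta}-f(y)$$

lies between $0$ and $\|y\|^2/(2\eta)$.

**One step.** Condition on the past, and write $x,\tilde x,\xi,x^+$ for $x_t^s,\tilde x^{s-1},\xi_t^s,x_{t+1}^s$. The random function $g=f_i/(np_i)$ is convex and $\bar L$-smooth, has mean $f$, and satisfies $0\le g\le\frac{\bar L}2\|\cdot\|^2$. With $v=\nabla g(x)/\bar L$ and $\tilde v=\nabla g(\tilde x)/\bar L$, the first fact gives

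$$g(x)+\langle\nabla g(x),v-x\rangle\le g(v)\le\frac{\bar L}2\|v\|^2,\qquad 0\le g(\tilde x-\tilde v)\le g(\tilde x)-\frac{\bar L}2\|\tilde v\|^2 .$$

Rearranging and taking expectations,

$$\frac{\mathbb E\|\nabla g(x)\|^2}{2\bar L}\le\langle\nabla f(x),x\rangle-f(x),\qquad \frac{\mathbb E\|\nabla g(\tilde x)\|^2}{2\bar L}\le f(\tilde x).$$

Now $\xi=\nabla g(x)-\big(\nabla g(\tilde x)-\mathbb E\nabla g(\tilde x)\big)$ has mean $\nabla f(x)$. Since $\|a-b\|^2\le3\|a\|^2+\frac32\|b\|^2$ (the difference is $\frac12\|2a+b\|^2$), and centering does not increase a second moment,

$$\frac\eta2\,\mathbb E\|\xi\|^2\le\frac{3\,\mathbb E\|\nabla g(x)\|^2+\frac32\,\mathbb E\|\nabla g(\tilde x)\|^2}{6\bar L}\le\langle\nabla f(x),x\rangle-f(x)+\frac12f(\tilde x). \tag{3}$$

The point $x^+$ minimizes the $(1/\eta)$-strongly convex function $Q(y)=\Psi(y)+\|y-(x-\eta\xi)\|^2/(2\eta)$. By the second fact,

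$$F(x^+)+V(x^+)=\Psi(x^+)+\frac{\|x^+\|^2}{2\eta}\le Q(x^+)+\frac{\|x^+\|^2}{2\eta}\le Q(0)=\frac{\|x-\eta\xi\|^2}{2\eta}. \tag{4}$$

Expand the last square and apply (3). The inner products cancel:

$$\mathbb E[F(x^+)+V(x^+)]\le\frac{\|x\|^2}{2\eta}-\langle\nabla f(x),x\rangle+\frac\eta2\,\mathbb E\|\xi\|^2\le V(x)+\frac12f(\tilde x). \tag{5}$$

**Summation.** Take full expectations and sum (5) over epoch $s$. Convexity gives $m_sF(\tilde x^s)\le\sum_{t=1}^{m_s}F(x_t^s)$. Since $m_s/2=m_{s-1}$ and $f\le F$,

$$\mathbb E\big[m_sF(\tilde x^s)+V(x_0^{s+1})\big]\le\mathbb E\big[m_{s-1}F(\tilde x^{s-1})+V(x_0^s)\big].$$

Chaining these inequalities and using the two bounds on $V$ yields

$$m_S\,\mathbb EF(\tilde x^S)\le m_0F(x^\phi)+\frac{\|x^\phi\|^2}{2\eta},$$

which is (2). Epoch $s$ evaluates at most $n+2m_s$ component gradients, and summing over $s$ gives the stated count. ∎

To choose the parameters, suppose that positive bounds $\Theta\ge\|x^\phi-x^*\|^2$ and $\Delta\ge F(x^\phi)-F(x^*)$ are known. In the first epoch, (5) involves only the normalized value $f(x^\phi)$, which is at most $\Delta'=\min\{\Delta,\bar L\Theta/2\}$. The first numerator in (2) can therefore be replaced by $\Delta'$. For $0<\varepsilon\le\Delta'$ and $1/(7\bar L)\le\eta\le1/(3\bar L)$, take $S=\lceil\log_2(2\Delta'/\varepsilon)\rceil$ and $m_0=\lceil\Theta/(2\eta\Delta')\rceil$. The expected gap is then at most $\varepsilon$ after $O\big(n\log\frac{2\Delta}\varepsilon+\frac{\bar L\Theta}\varepsilon\big)$ component gradient evaluations.

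## 3 Comparison with the standard proof

In this section we identify what has been removed from the argument of Allen-Zhu and Yuan (2016, Appendix A), taken with the sampling of Xiao and Zhang (2014). Nothing here is needed for Theorem 1. In the original coordinates, write $\delta=F-F(x^*)$, $R=\|\cdot-x^*\|^2/(2\eta)$ and $e=\xi-\nabla f(x)$. That argument has four stages.

1. Smoothness between $x$ and $x^+$, convexity at $x$, and the optimality of $x^+$ are combined into
$$\delta(x^+)+R(x^+)\le R(x)-\frac{1-\eta\bar L}{2\eta}\|x^+-x\|^2-\langle e,x^+-x^*\rangle .$$
2. The last term is split into a mean-zero part and $\langle e,x^+-x\rangle$. Young's inequality, tuned to the coefficient of $\|x^+-x\|^2$, leaves the error $\eta\|e\|^2/(2(1-\eta\bar L))$.
3. A variance lemma gives $\mathbb E\|e\|^2\le4\bar L(\delta(x)+\delta(\tilde x))$, so that
$$\mathbb E[\delta(x^+)+R(x^+)]\le R(x)+c\,\delta(x)+c\,\delta(\tilde x),\qquad c=\frac{2\eta\bar L}{1-\eta\bar L}.$$
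4. After summation, the gaps of the iterates occur on both sides with shifted indices. They are collected, and the boundary terms are carried from epoch to epoch. Telescoping requires $2c\le1-c$, that is, $\eta\le1/(7\bar L)$.

Our estimate (3) takes about as much work as stage 3. The normalization uses the same tangents and the same optimality condition that the standard proof needs inside that stage. The saving comes from applying them to the whole problem at the outset: stages 1 and 2 reduce to the single line (4), and the increment $x^+-x$ is never estimated. The rearrangement in stage 4 also disappears, because the current iterate enters (5) only through $V$, which telescopes.

## 4 Conclusions

For smooth convex components and a convex regularizer, SVRG++NUS can be analyzed as if every term of the objective were minimized at $x^*$. Its convergence theorem then follows by summing the one-step inequality (5). The same proof supplies explicit constants and extends the guarantee from the step size $1/(7\bar L)$ to all step sizes up to $1/(3\bar L)$.
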